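\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\xx{\boldsymbol{x}}
\newcommand\yy{\boldsymbol{y}}
\newcommand\zz{\boldsymbol{z}}
\newcommand\ww{\boldsymbol{w}}
\newcommand\uu{\boldsymbol{u}}
\newcommand\ee{\boldsymbol{e}}
\newcommand\bb{\boldsymbol{b}}
\newcommand\av{\boldsymbol{a}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\LL{\mathcal{L}}
\newcommand\diam{\operatorname{diam}}

\begin{document}

\title{Noisy Logarithmic Feedback, Arbitrary Games and\\ an Exact Threshold for Biological Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}
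\maketitle

\begin{abstract}
Mai, Panageas, Ratcliff, Vazirani and Yunker showed that rock-paper-scissors cycles when it is coupled to an environment that learns to favor rare species. We ask in which games such an environment maintains diversity. We make two changes to their feedback loop: the boost given to a species is logarithmic in its environmental weight, and the environment receives white noise of intensity $\sigma>0$. For any number of species, any smooth fitness functions and any positive feedback strengths with mean $\bar\mu$, the outcome is then governed by one number: the average rate $\gamma$ at which one species invades a monoculture of another. If $\gamma>\bar\mu\sigma^2/2$, all species coexist in a unique stationary regime. If $\gamma<\bar\mu\sigma^2/2$, then in the long run the population is close to a monoculture nearly all of the time. For matrix games, equality also leads to collapse, so the criterion is necessary and sufficient. For the original bounded boosts, we recover the threshold in a limit of strong and slow feedback. We also show that in the original deterministic dynamics, with any payoff matrix having $\gamma<0$, almost every orbit converges to the boundary.
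\end{abstract}

\section{Introduction}

A basic rule of ecology says that two competitors coexist when each can invade the other, that is, when each limits itself more than it limits its rival \cite{chesson}. The rule does not extend to larger communities \cite{barabas}, and large random communities tend to have unstable equilibria \cite{may}. The general theory of stochastic persistence \cite{sba,benaim,hnc} gives criteria for any number of species, also in the presence of environmental variables. These criteria involve invasion rates against the stationary regimes of all subcommunities, which can seldom be computed. Explicit results for many species usually assume special structure, such as a definiteness property of the interaction matrix \cite{imhof,ramirez}.

One proposed source of diversity is feedback between a population and its environment. Following Weitz et al.\ \cite{weitz}, Mai et al.\ \cite{mai} let the payoff matrix depend on a vector of environmental weights. The weights follow their own replicator dynamics and move in favor of rare species. They proved that for rock-paper-scissors (RPS) almost every orbit is recurrent. Skoulakis et al.\ \cite{skoulakis} extended this to rescaled zero-sum polymatrix games with an interior equilibrium. Both theorems depend on the zero-sum structure, and RPS cycles even when there is no feedback. In a related model of plant--soil feedback, Miller et al.\ \cite{miller} found that coexistence of more than two species is not robust. This leaves a basic question: \emph{which communities can the feedback loop keep together?}

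We answer this question for a noisy version of the loop in which the boost to a species is logarithmic in its weight, and so does not saturate. Species $i$ has an arbitrary smooth fitness $f_i(\xx)$ and its own feedback strength $\mu_i>0$. The environment follows the equation of \cite{mai}, with random shocks of intensity $\sigma>0$. Let $\bar\mu$ be the mean of the $\mu_i$, let $\ee_j$ be the monoculture of species $j$, and put
\begin{equation}\label{eq:gamma}
\gamma=\frac1{n(n-1)}\sum_{i\ne j}\bigl(f_i(\ee_j)-f_j(\ee_j)\bigr).
\end{equation}
Our main result, Theorem \ref{thm:main}, holds from every interior initial state.
\begin{enumerate}
\item If $\gamma>\bar\mu\sigma^2/2$, the system converges to a stationary regime in which all species are present.
\item If $\gamma<\bar\mu\sigma^2/2$, the time average of the largest frequency tends to $1$ in mean. For matrix games this also happens at equality.
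\end{enumerate}

For a payoff matrix, $\gamma$ is the mean off-diagonal entry minus the mean diagonal entry. Thus the feedback restores the two-species rule for any number of species, and the rule only has to hold \emph{on average}, by a margin set by the noise. The game may have dominated species, bistable pairs and unstable equilibria. Higher-order interactions that vanish at the monocultures do not move the threshold. For example, let the diagonal entries be $-d$ and let the other entries be independent with mean zero and a fixed variance. If $d>\bar\mu\sigma^2/2$, with these quantities fixed, then all species coexist with probability tending to $1$ as $n\to\infty$. By contrast, the stability bound of \cite{may} asks for $d$ of order $\sqrt n$. Zero-sum games have $\gamma=0$, so in this model any amount of noise makes them collapse.

\smallskip
\noindent\textbf{Our techniques:} We use the analogue of the log-barrier function of \cite{mai} as an energy. It is no longer conserved. After a linear correction, its drift equals a fixed multiple of $\bar\mu\sigma^2/2-\gamma$, plus a remainder that vanishes at every monoculture. The main work is to show that at high energy the species take turns, so that the remainder is negligible (Proposition \ref{prop:turns}). The obstacle is a group of species that rise and fall together. We follow such a group back to the moment when it replaced its predecessor. At that moment three species had comparable log-abundances, although one was falling at a large speed $\ell$ relative to the other two. Just before it, those two were too rare to affect the environment. Their log-ratio therefore contained an integrated Brownian motion, and this makes the coincidence have probability $O(\ell^{-1/40})$. The argument uses no information about the dynamics of subcommunities.

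Some ideas come from elsewhere. Hairer \cite{hairer} obtained a threshold for the existence of a stationary law of two coupled oscillators by balancing noise against averaged dissipation. A trace condition also decides when a linear system can be stabilized by noise \cite{acw}. In the case of equality we use the relative entropy argument for stochastic flows, as in Baxendale \cite{baxendale}. Theorem \ref{thm:original} uses the classical method of Dulac functions \cite{hs}.

\subsection{Model}

\subsubsection{Bounded boosts}
There are $n\ge2$ species with frequencies $\xx$, and the environment is a probability vector $\ww$. With a general payoff matrix $A$ in place of RPS, the dynamics of \cite{mai} is the replicator dynamics for the matrix with entries $A_{ij}+\mu(w_i-w_j)$, coupled to an equation for $\ww$:
\begin{equation}\label{eq:original}
x_i'=x_i\bigl((A\xx)_i+\mu w_i-\xx^\top(A\xx+\mu\ww)\bigr),\qquad
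w_i'=w_i\sum_jw_j(x_j-x_i).
\end{equation}

\subsubsection{Logarithmic boosts in a noisy environment}
Let $f$ be a smooth map from a neighborhood of the simplex to $\R^n$. We speak of a \emph{matrix game} if $f(\xx)=A\xx$. Given $\mu_1,\dots,\mu_n>0$, define the boosts
\[
b_i=\kappa_iz_i,\qquad\text{where}\quad \kappa_i=\frac{\mu_i}n,\quad z_i=\log w_i-\frac1n\sum_j\log w_j .
\]
If all $\mu_i$ equal $\mu$, then $b_i-b_j$ agrees with $\mu(w_i-w_j)$ to first order at the uniform environment. We study the system
\begin{equation}\label{eq:dynamics}
\begin{aligned}
x_i'&=x_i\bigl(f_i(\xx)+b_i-\xx^\top(f(\xx)+\bb)\bigr),\\
dw_i&=w_i\sum_jw_j(x_j-x_i)\,dt+\sigma\sum_jw_iw_j\circ(dB_i-dB_j).
\end{aligned}
\end{equation}
Here $\sigma>0$, the $B_i$ are independent Brownian motions, and $\circ$ is the Stratonovich differential. The noise consists of aggregate shocks of the kind introduced in \cite{fh}.

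\smallskip
\noindent\textbf{Notation:} We write $\Delta_n$ for the simplex, $\uu$ for its center and $[n]=\{1,\dots,n\}$. The space of vectors with coordinate sum zero is $\R^n_0$, and $\Pi$ is the orthogonal projection onto it. We measure the distance from a monoculture by $g(\xx)=1-\max_ix_i$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $n,f,\mu_1,\dots,\mu_n,\sigma$. They may change from line to line. No constant depends on the initial state.

\section{Preliminaries}

\subsection{Replicator Dynamics in Logarithmic Coordinates}
Put $N=\sigma\Pi B$ and $y_i(t)=\log x_i(0)+\int_0^t(f_i+b_i)$. Then $x_i=e^{y_i}/\sum_je^{y_j}$, and (\ref{eq:dynamics}) becomes
\begin{equation}\label{eq:log}
y_i'=f_i(\xx)+b_i,\qquad dz_i=\Bigl(\frac1n-x_i\Bigr)dt+dN_i,\qquad b_i=\kappa_iz_i .
\end{equation}
One can think of $y_i$ as a position and of $b_i$ as a velocity, whose drift is bounded. The variable $X=(\Pi\yy,\zz)$ identifies the interior of $\Delta_n\times\Delta_n$ with $\R^n_0\times\R^n_0$. It is a diffusion with additive noise and a smooth drift with bounded derivatives, so it exists for all time. We denote its generator by $\LL$ and the Brownian filtration by $\mathcal F_t$.

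\subsection{Stationary Distributions}
We use the following standard alternative. It combines the theorems of Doob and Khasminskii \cite[Chapter 4]{dpz} with the Krylov--Bogolyubov argument for Feller processes \cite[Chapter 12]{mt}.

\begin{theorem}\label{thm:alternative}
Consider a non-explosive diffusion on a Euclidean space. Suppose that for every $t>0$ its transition kernel is strong Feller and gives positive mass to every nonempty open set. Then exactly one of the following holds.
\begin{enumerate}
\item[(i)] There is a stationary distribution $\pi$. It is unique and equivalent to the transition probabilities. From every initial state, the law at time $t$ tends to $\pi$ in total variation, and the time average of any bounded measurable function tends almost surely to its $\pi$-mean.
\item[(ii)] There is no stationary distribution. From every initial state, the expected fraction of $[0,t]$ spent in any given compact set tends to $0$.
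\end{enumerate}
\end{theorem}

The theorem applies to $X$. The noise spans the $\zz$-directions, and the linear map $\zz\mapsto\Pi\bb$ is positive definite on $\R^n_0$, hence invertible. So H\"ormander's condition holds with one bracket, and $X$ has smooth transition densities and is strong Feller \cite{ik}. To steer the system between two states in a given time, choose a smooth curve $\Pi\yy$ with the required values and derivatives at its ends. Solve the first equation of (\ref{eq:log}), projected by $\Pi$, for $\zz$, and then the second for $N$. By the support theorem \cite{sv}, every nonempty open set is reached with positive probability.

\section{Our results}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $n\ge2$, let $f$ be smooth, and let $\mu_1,\dots,\mu_n,\sigma>0$. Start (\ref{eq:dynamics}) at any interior point of $\Delta_n\times\Delta_n$, and let $\gamma$ be given by (\ref{eq:gamma}).
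\begin{enumerate}
\item[(a)] If $\gamma>\bar\mu\sigma^2/2$, there is a unique stationary distribution on the interior, and the law of $(\xx(t),\ww(t))$ converges to it in total variation. Almost surely, every $x_i$ has time average $1/n$, and
\[
\lim_{\delta\to0}\ \limsup_{t\to\infty}\ \frac1t\int_0^t\mathbf 1\{\min_ix_i(s)<\delta\}\,ds=0 .
\]
\item[(b)] Suppose that $\gamma<\bar\mu\sigma^2/2$, or that $\gamma=\bar\mu\sigma^2/2$ and $f$ is a matrix game. Then there is no stationary distribution on the interior, and
\[
\lim_{t\to\infty}\E\ \frac1t\int_0^t\max_ix_i(s)\,ds=1 .
\]
\end{enumerate}
\end{theorem}

\subsection{Energy}
We attach an energy to every group of species.

\begin{definition}[\textbf{Energy of a group}]
For nonempty $S\subseteq[n]$ let
\[
m_i=\frac1{\kappa_i},\quad m_S=\sum_{i\in S}m_i,\quad x_S=\sum_{i\in S}x_i,\quad b_S=\frac1{m_S}\sum_{i\in S}m_ib_i,\quad
p_i=\frac1n+\Bigl(1-\frac{|S|}n\Bigr)\frac{m_i}{m_S}.
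\]
Note that $\sum_{i\in S}p_i=1$. Put
\[
V_S=1+\sum_{i\in S}p_i\log\frac{x_S}{x_i}+\frac12\sum_{i\in S}m_i(b_i-b_S)^2,\qquad U_S=\sqrt{V_S}.
\]
For $S=[n]$ we write $V$ and $U$. In this case $p_i=1/n$ and $b_S=0$.
\end{definition}

At each time, $d(i,j)=|y_i-y_j|^{1/2}+|b_i-b_j|$ is a pseudometric on the species. Since $\log(x_S/x_i)$ exceeds $\max_{j\in S}y_j-y_i$ by an amount in $[0,\log n]$, we have
\begin{equation}\label{eq:diam}
c\,(1+\diam S)\le U_S\le C\,(1+\diam S).
\end{equation}
Also $|b_i|\le CU$, and the sublevel sets of $U$ are compact in the variable $X$.

\begin{lemma}\label{lem:energy}
\begin{enumerate}
\item[(a)] For every $S$ there is a continuous martingale $M_S$ with $d\langle M_S\rangle\le C\,dt$ such that
\[
dU_S=O\bigl(U_S^{-1}+1-x_S\bigr)\,dt+dM_S .
\]
\item[(b)] Let $a_j=(\ee_j-\uu)^\top f(\ee_j)$. Let $W$ be $V+\av^\top\zz$ plus a constant large enough that $V/2\le W\le CV$. Then $\LL W=\lambda+r(\xx)$, where
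\[
\lambda=\frac{n-1}n\Bigl(\frac{\bar\mu\sigma^2}2-\gamma\Bigr),\qquad r(\xx)=(\xx-\uu)^\top f(\xx)-\av^\top\xx .
\]
There is a constant $C_r>0$ with $|r|\le C_r\,g$.
\item[(c)] For every stopping time $T$ with finite mean,
\begin{equation}\label{eq:dynkin}
\E W(T)=W(0)+\E\int_0^T\bigl(\lambda+r(\xx)\bigr)dt .
\end{equation}
If $\pi$ is a stationary distribution, then $\lambda+\E_\pi r=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All sums are over $S$. The logarithmic part of $V_S$ has derivative
\[
\sum_i\Bigl(\frac{x_i}{x_S}-p_i\Bigr)(f_i+b_i-b_S).
\]
The quadratic part has differential $\sum_i(b_i-b_S)\,dz_i+c_S\,dt$, where the It\^o term $c_S$ is constant. Since $\sum_im_i(b_i-b_S)=0$, we may replace $1/n$ by $p_i$ in the drift of $z_i$. Adding the two parts gives
\begin{equation}\label{eq:dV}
dV_S=\Bigl[\sum_i\Bigl(\frac{x_i}{x_S}-p_i\Bigr)f_i+(1-x_S)\sum_i\frac{x_i}{x_S}(b_i-b_S)+c_S\Bigr]dt+\sum_i(b_i-b_S)\,dN_i .
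\end{equation}
As $|b_i-b_S|\le CU_S$, It\^o's formula for the square root gives (a).

(b) For $S=[n]$ the It\^o term is $\frac12\sigma^2(1-\frac1n)\sum_i\kappa_i=\frac{n-1}{2n}\bar\mu\sigma^2$. The drift of $\av^\top\zz$ is $\av^\top(\uu-\xx)$, and $\av^\top\uu=-\frac{n-1}n\gamma$. With (\ref{eq:dV}) this gives the formula. The function $r$ is Lipschitz and vanishes at each $\ee_j$, so $|r|\le C_rg$.

(c) Let $W_\Lambda=\Lambda W/(\Lambda+W)$. This function is bounded and increases to $W$ as $\Lambda\to\infty$. Since $d\langle W\rangle\le CW\,dt$,
\[
\LL W_\Lambda=\frac{\Lambda^2}{(\Lambda+W)^2}\,\LL W+O\Bigl(\frac W{\Lambda+W}\Bigr).
\]
Thus $\LL W_\Lambda\to\LL W$ pointwise and boundedly. Let $\Lambda\to\infty$ in Dynkin's formula for $W_\Lambda$ and in the identity $\E_\pi\LL W_\Lambda=0$.
\end{proof}

\subsection{At high energy the species take turns}

The next proposition controls the remainder $r$. It holds for all values of the parameters.

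\begin{proposition}\label{prop:turns}
For every $\epsilon>0$ and all sufficiently large $R$, the following holds for every initial state and every stopping time $T$ with finite mean:
\[
\E\int_0^Tg(\xx(t))\,\mathbf 1\{U(t)\ge R\}\,dt\le\epsilon\,\E T+R\,U(0).
\]
\end{proposition}

Call a random set of times $G$ \emph{$\epsilon$-sparse} if there is a number $C_G$ such that
\[
\E\,\bigl|G\cap[0,T]\bigr|\le\epsilon\,\E T+C_G\,U(0)
\]
for all initial states and all such $T$. Here $|\cdot|$ is Lebesgue measure. The union of an $\epsilon$-sparse set and an $\epsilon'$-sparse set is $(\epsilon+\epsilon')$-sparse.

Fix $\alpha=11/20$. For $K\ge2$, call a time $t$ \emph{$K$-calm} if each martingale $M$ among the $N_i$ and the $M_S$ satisfies
\[
|M(t)-M(s)|\le K+(t-s)^\alpha\qquad\text{for all }s\in[0,t].
\]
Calmness lets us argue backwards in time along a single path.

\begin{lemma}\label{lem:calm}
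\begin{enumerate}
\item[(a)] For every $\epsilon>0$, the times that are not $K$-calm form an $\epsilon$-sparse set once $K$ is large.
\item[(b)] If $t$ is $K$-calm and $0\le s\le t$, the oscillation of $U_S$ on $[s,t]$ is at most
\[
C\Bigl(K+(t-s)^\alpha+\int_s^t(1-x_S)\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\ell\in\{1,2,4,\dots\}$ and integers $q\ge0$, call $[q\ell,(q+2)\ell]$ rough if one of the martingales oscillates on it by more than $K-1+(\ell/2)^\alpha$. Suppose that $s$ witnesses that $t$ is not calm. Taking the least $\ell\ge t-s$ shows that $t$ lies in a rough interval. By the exponential martingale inequality, the probability of being rough, given $\mathcal F_{q\ell}$, is at most $\beta_\ell=C\exp(-c(K+\ell^\alpha)^2/\ell)$. So the expected measure of such times in $[0,T]$ is at most
\[
\sum_\ell\sum_q2\ell\,\beta_\ell\,\mathbb P(T\ge q\ell)\le2\sum_\ell\beta_\ell\,(\E T+\ell).
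\]
Since $\alpha>1/2$, the sum $\sum_\ell\ell\beta_\ell$ is finite and tends to $0$ as $K\to\infty$.

(b) Let $L=t-s$, and suppose that the oscillation exceeds $\sqrt L$. Then $U_S$ passes between the levels $\min U_S+\sqrt L$ and $\max U_S$, in one direction or the other, on a subinterval where $U_S\ge\sqrt L$. There the term $U_S^{-1}$ in Lemma \ref{lem:energy}(a) contributes at most $C\sqrt L$, and $M_S$ contributes at most $2(K+L^\alpha)$. Finally, $\sqrt L\le K+L^\alpha$.
\end{proof}

Two species with very different velocities are seldom close to each other.

\begin{lemma}\label{lem:fast}
Fix $K\ge2$, $D,L\ge0$ and $\epsilon>0$. Consider the $K$-calm times $t$ such that, at some time in $[t-L,t]$, some pair satisfies $|y_i-y_j|\le D$ and $|b_i-b_j|\ge v$. If $v$ is large, these times form an $\epsilon$-sparse set.
\end{lemma}

\begin{proof}
Fix the pair and a small constant $c$. Suppose that $t_1,t_2$ are such times, with witnesses $s_1,s_2$, and that $L+1\le t_2-t_1\le cv$. Then $s_2-s_1\ge1$. Velocities have bounded drift and $t_2$ is calm, so for large $v$ the difference $b_i-b_j$ varies by at most $v/4$ on $[s_1,t_2]$. Hence $(y_i-y_j)'$ has constant sign and modulus at least $v/2$ on $[s_1,s_2]$. This is impossible if $v>4D$. Each interval of length $cv$ therefore contains measure at most $L+1$ of such times. Their measure in $[0,T]$, over all pairs, is at most $n^2(L+1)(1+T/(cv))$.
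\end{proof}

It remains to deal with species that are close in both position and velocity. We show that if such a group has dominated for long, then it took over in an unlikely way.

\begin{definition}[\textbf{Collision}]
Let $C_0$ be the constant fixed in Lemma \ref{lem:back} below. An \emph{$\ell$-collision} occurs at a time $s\ge2\ell$ if every coordinate of $N$ oscillates by at most $C_0\ell^\alpha$ on $[s-2\ell,s]$, and there are distinct species $i,j,k$ such that at time $s$
\[
\ell\le b_i-b_k<2\ell,\qquad|b_i-b_j|\le C_0\ell^\alpha,\qquad|y_i-y_j|+|y_i-y_k|\le C_0\ell^{2\alpha}.
\]
\end{definition}

\begin{lemma}\label{lem:back}
There are constants $\eta\in(0,\frac1{2n}]$ and $C_0$, and for all $K,\rho\ge2$ there is a number $L_0$, with the following property. Let $t\ge L_0U(0)$ be $K$-calm. Let $S$ satisfy $2\le|S|<n$, and $\diam S\le\rho$ at time $t$. Let $s$ be the last time in $[0,t]$ at which $x_S\le1-\eta$, with $s=0$ if there is none. If $t-s\ge L_0$, then an $\ell$-collision occurs at time $s$ for some power of two $\ell\ge(t-s)/C_0$.
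\end{lemma}

\begin{proof}
Let $L=t-s$. We take $L_0$ large in terms of $K$, $\rho$ and $\eta$. In particular, $K+\rho\le L^\alpha\le\eta L$.

\emph{Step 1: species outside $S$ accelerate.} On $[s,t]$ we have $x_S\ge1-\eta$. By (\ref{eq:diam}) and Lemma \ref{lem:calm}(b), $U_S\le C\eta L$ there, with $C$ independent of $\eta$. For $k\notin S$ put $\psi_k=\log(x_k/x_S)$. Then $\psi_k<0$ on $[s,t]$, and
\begin{equation}\label{eq:psi}
\psi_k'=b_k-b_S+O(U_S).
\end{equation}
Since $\eta\le\frac1{2n}$, the drift of $b_k$ is at least $c_1=\min_i\kappa_i/(2n)$. The drift of $b_S$ is $(|S|/n-x_S)/m_S\le0$. The noise changes $b_k-b_S$ by $O(K+L^\alpha)$. Thus $\psi_k'(t_2)-\psi_k'(t_1)\ge c_1(t_2-t_1)-C\eta L$ for $s\le t_1\le t_2\le t$. We now fix $\eta$ so small that this gives
\begin{equation}\label{eq:convex}
\psi_k'(t_2)-\psi_k'(t_1)\ge c_1\,(t_2-t_1-L/4).
\end{equation}

\emph{Step 2: the group has small energy throughout $[s,t]$.} Let $s<\theta<t$. Averaging (\ref{eq:convex}) over $t_1\in[s,\theta]$ and $t_2\in[\theta,t]$ yields
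\[
\frac{\psi_k(t)-\psi_k(\theta)}{t-\theta}-\frac{\psi_k(\theta)-\psi_k(s)}{\theta-s}\ge\frac{c_1L}4 .
\]
Since $\psi_k(s)$ and $\psi_k(t)$ are negative, $\psi_k(\theta)\le-\frac{c_1}4(\theta-s)(t-\theta)$. It follows that
\[
\int_s^t(1-x_S)\le\sum_{k\notin S}\int_s^te^{\psi_k}\le C .
\]
A second use of Lemma \ref{lem:calm}(b) gives the better bound
\begin{equation}\label{eq:tight}
U_S\le CL^\alpha\quad\text{on }[s,t].
\end{equation}

\emph{Step 3: the time $s$ is not early.} Let $U^*=\max_{[0,t]}U$. Lemma \ref{lem:calm}(b) for the group $[n]$ gives $U^*\le U(0)+C(K+t^\alpha)$. Since $t\ge L_0U(0)\ge L_0$, the ratio $U^*/t$ is as small as we wish once $L_0$ is large. We have $|\psi_k'|\le CU^*$, so (\ref{eq:convex}) with $t_1=s$ and $t_2=t$ gives $L\le CU^*$. Hence $s\ge t/2>0$, and $x_S(s)=1-\eta$.

\emph{Step 4: the collision.} Choose $k\notin S$ with $x_k(s)\ge\eta/n$, so that $|\psi_k(s)|\le C$. Put $t_1=s$ in (\ref{eq:convex}) and average over $t_2\in[s,t]$. This gives
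\[
\psi_k'(s)\le\frac{\psi_k(t)-\psi_k(s)}L-\frac{c_1L}4\le\frac CL-\frac{c_1L}4 .
\]
Take any distinct $i,j\in S$. By (\ref{eq:psi}) and (\ref{eq:tight}), $b_i-b_k\ge c_1L/8$ at time $s$. Let $\ell$ be the power of two with $\ell\le b_i-b_k<2\ell$. Then $L\le C\ell$ and $2\ell\le CU^*\le s$. By (\ref{eq:diam}) and (\ref{eq:tight}), at time $s$ we have
\[
|b_i-b_j|\le C\ell^\alpha,\qquad|y_i-y_j|\le C\ell^{2\alpha},\qquad|y_i-y_k|\le|\psi_k|+\log\frac{x_S}{x_i}\le C\ell^{2\alpha}.
\]
By calmness, each coordinate of $N$ oscillates on $[s-2\ell,s]$ by at most $2(K+(L+2\ell)^\alpha)\le C\ell^\alpha$. None of these constants depends on $K$ or $\rho$. Let $C_0$ be twice the largest of them.
\end{proof}

\begin{lemma}\label{lem:rare}
Let $G_\ell$ be the set of times $t$ such that an $\ell$-collision occurs in $[t-C_0\ell,t]$. For all large $\ell$ and every stopping time $T$,
\[
\E\,\bigl|G_\ell\cap[0,T]\bigr|\le C\ell^{-1/40}\,\E T .
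\]
\end{lemma}

\begin{proof}
It suffices to treat one triple $i,j,k$. Let $h=\ell^{3/4}$ and $t_q=qh$ for integers $q\ge0$. Put
\[
v_q=(b_i-b_k)(t_q),\qquad\theta_q=\frac{(y_k-y_i)(t_q)}{v_q}.
\]
Thus $\theta_q$ predicts how long $i$ will take to overtake $k$. Call $q$ an \emph{approach} if $t_q\ge\ell$, $v_q\in[\ell/2,3\ell]$, $\theta_q\in[h,4h]$, and every coordinate of $N$ oscillates by at most $C_0\ell^\alpha$ on $[t_q-\ell,t_q]$. This event belongs to $\mathcal F_{t_q}$.

\emph{Step 1: there are few approaches.} Let $q<q'$ be approaches with $t_{q'}-t_q\le c\ell$, for a small constant $c$. Then $(y_i-y_k)'\ge\ell/4$ on $[t_q,t_{q'}]$. The gap $y_k-y_i$ is at most $12\ell h$ at time $t_q$, and it is still positive at time $t_{q'}$. Hence $q'-q\le48$. There are no approaches before time $\ell$, so at most $CT/\ell$ approaches have $t_q\le T$.

\emph{Step 2: an approach is seldom a hit.} The process $Z=\kappa_iN_i-\kappa_jN_j$ is a nonzero multiple of a Brownian motion. Define
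\[
Y_q(\theta)=(y_i-y_j)(t_q)+\int_0^\theta\Bigl[(b_i-b_j)(t_q)+\frac{\kappa_i-\kappa_j}n\,\tau+Z(t_q+\tau)-Z(t_q)\Bigr]d\tau .
\]
This is how $y_i-y_j$ would evolve after time $t_q$ if $f$, $x_i$ and $x_j$ were dropped from (\ref{eq:log}). Call an approach a \emph{hit} if
\[
|Y_q(\theta_q-\ell^\alpha)|\le C_2\ell^{2\alpha},
\]
where $C_2$ is fixed in Step 3. Given $\mathcal F_{t_q}$, and for an approach $q$, the variable $Y_q(\theta_q-\ell^\alpha)$ is Gaussian with variance at least $ch^3$. So the conditional probability of a hit is at most
\[
C\ell^{2\alpha}h^{-3/2}=C\ell^{11/10-9/8}=C\ell^{-1/40}.
\]
Since $\{t_q\le T\}\in\mathcal F_{t_q}$, the expected number of hits with $t_q\le T$ is at most $C\ell^{-1/40}\,\E T/\ell$.

\emph{Step 3: every collision follows a hit.} Suppose that $i,j,k$ collide at time $s$. Choose $q$ with $\zeta=s-t_q\in[2h,3h)$. On $[t_q,s]$ every velocity varies by $O(h)$. Hence $v_q\in[\ell/2,3\ell]$, and
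\[
(y_k-y_i)(t_q)=v_q\zeta+O(h^2+\ell^{2\alpha}),\qquad\text{so}\qquad\theta_q=\zeta+O(\ell^{1/2}).
\]
Also $[t_q-\ell,t_q]\subseteq[s-2\ell,s]$. Thus $q$ is an approach, and $\theta_q-\ell^\alpha\in[\zeta-2\ell^\alpha,\zeta]$.

For $\tau\in[t_q,s]$, both $y_k-y_i$ and $y_k-y_j$ are at least $\frac\ell2(s-\tau)-C\ell^{2\alpha}$. Since $x_i\le\min(1,e^{y_i-y_k})$, and likewise for $j$, we get
\[
\int_{t_q}^s(x_i+x_j)\le C\ell^{2\alpha-1}.
\]
Therefore
\[
Y_q'(\theta)=(b_i-b_j)(t_q+\theta)+O(\ell^{2\alpha-1})\qquad\text{for }0\le\theta\le\zeta .
\]
Integrating, and using that $f$ is bounded, gives $Y_q(\zeta)=(y_i-y_j)(s)+O(h\ell^{2\alpha-1})=O(\ell^{2\alpha})$. Moreover $|b_i-b_j|\le C\ell^\alpha$ on $[s-2\ell^\alpha,s]$, so $|Y_q'|\le C\ell^\alpha$ on $[\zeta-2\ell^\alpha,\zeta]$. It follows that $|Y_q(\theta_q-\ell^\alpha)|\le C_2\ell^{2\alpha}$ for a suitable constant $C_2$, and $q$ is a hit.

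Thus $G_\ell\cap[0,T]$ is covered by the intervals $[t_q,t_q+3h+C_0\ell]$ for the hits with $t_q\le T$. The lemma follows from Step 2.
\end{proof}

\begin{definition}[\textbf{Pack}]
A \emph{$(\rho,\rho')$-pack} at time $t$ is a set $S$ with $2\le|S|<n$ that contains a most abundant species, has $\diam S\le\rho$, and has $d(i,k)\ge\rho'$ for all $i\in S$ and $k\notin S$.
\end{definition}

\begin{lemma}\label{lem:pack}
For all $\rho\ge2$ and $\epsilon>0$ there is $\rho'=\rho'(\rho,\epsilon)$ such that the times at which there is a $(\rho,\rho')$-pack form an $\epsilon$-sparse set.
\end{lemma}

\begin{proof}
Choose $K$ so that the times that are not $K$-calm are $\epsilon/3$-sparse. Next choose $L_1\ge L_0(K,\rho)$ so that the union of the sets $G_\ell$, over powers of two $\ell\ge L_1/C_0$, is $\epsilon/3$-sparse. This is possible by Lemma \ref{lem:rare}. The interval $[0,L_1U(0)]$ is $0$-sparse.

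Let $t$ lie outside these three sets, and let $S$ be a pack at time $t$. Define $s$ as in Lemma \ref{lem:back}. That lemma shows that $t-s<L_1$. In particular $s>0$, so $x_S(s)\le1-\eta$. If $s<t$ then equality holds, and if $s=t$ then $S$ contains a most abundant species. In both cases there are $i\in S$ and $k\notin S$ with $x_i(s),x_k(s)\ge\eta/n$. Thus $|y_i-y_k|\le D=\log(n/\eta)$ at time $s$.

Let $v$ be given by Lemma \ref{lem:fast} for $K,D,L_1$ and $\epsilon/3$. If $|b_i-b_k|<v$ at time $s$, then by calmness $d(i,k)$ at time $t$ is bounded in terms of $K,D,L_1$ and $v$. Take $\rho'$ larger than this bound. Then $|b_i-b_k|\ge v$ at time $s$, so $t$ lies in the $\epsilon/3$-sparse set of Lemma \ref{lem:fast}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:turns}]
At a time $t$, fix a most abundant species $i$. List the distances $d(i,j)$, $j\in[n]$, in increasing order as $0=d_1\le d_2\le\dots\le d_n$.

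Suppose that $g(\xx(t))>\epsilon$. Then some $j\ne i$ has $x_j\ge\epsilon/n$, so $|y_i-y_j|\le\log(n/\epsilon)$. By Lemma \ref{lem:calm}(a) and Lemma \ref{lem:fast} with $L=0$, there is $\rho_2\ge1$ such that $d_2\le\rho_2$ at all such times outside an $\epsilon$-sparse set. Define
\[
\rho_{k+1}=\rho_k+\rho'(2\rho_k,\epsilon)\qquad(2\le k<n).
\]
If $R$ is large and $U(t)\ge R$, then $d_n>\rho_n$ by (\ref{eq:diam}). For $n=2$ this contradicts $d_2\le\rho_2$. For $n\ge3$ there is some $k$ with $2\le k<n$, $d_k\le\rho_k$ and $d_{k+1}>\rho_{k+1}$. The first $k$ species then form a $(2\rho_k,\rho'(2\rho_k,\epsilon))$-pack.

By Lemma \ref{lem:pack}, the times with $g>\epsilon$ and $U\ge R$ are therefore contained in an $(n-1)\epsilon$-sparse set that does not depend on $R$. The times with $g\le\epsilon$ contribute at most $\epsilon\,\E T$ to the integral. Replace $\epsilon$ by $\epsilon/n$, and take $R$ larger than the coefficient of $U(0)$.
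\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Here $\lambda<0$. Apply Proposition \ref{prop:turns} with $\epsilon=|\lambda|/(2C_r)$, and (\ref{eq:dynkin}) with $T=t$. Since $W\ge0$ and $g\le1$,
\[
\frac{|\lambda|}2\,t\le W(0)+C_rR\,U(0)+C_r\,\E\int_0^t\mathbf 1\{U<R\}\,ds .
\]
So the expected fraction of time spent in the compact set $\{U\le R\}$ does not tend to $0$. Hence case (i) of Theorem \ref{thm:alternative} holds. The stationary law $\pi$ lives on the interior, so $\pi(\min_ix_i<\delta)\to0$ as $\delta\to0$. This gives the displayed limit. For the stationary process, $(\zz(t)-\zz(0))/t\to0$ in probability. By (\ref{eq:log}), the same quantity tends to $\uu-\E_\pi\xx$. So every species has mean frequency $1/n$.

(b) We first suppose that a stationary distribution $\pi$ exists and derive a contradiction.

\emph{The case $\lambda>0$.} Apply Proposition \ref{prop:turns} with $\epsilon=\lambda/C_r$. Take $R$ so large that $Q=\{U\le R\}$ has $\pi(Q)>0$, and let $T$ be the hitting time of $Q$. If an initial state outside $Q$ has $\E T<\infty$, then (\ref{eq:dynkin}) gives
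\[
CR^2\ge\E W(T)\ge W(0)+\lambda\,\E T-C_r\bigl(\epsilon\,\E T+R\,U(0)\bigr)\ge\frac{U(0)^2}2-C_rR\,U(0).
\]
So there is $R'>R$ such that $\E T=\infty$ from every state with $U>R'$. From any state, the process is in $\{U>R'\}$ at time $1$ with positive probability. Observed at integer times, it therefore has infinite mean return time to $Q$ from every point of $Q$. But by Kac's lemma, the integral of this mean return time over $Q$ against $\pi$ is at most $1$. This is a contradiction.

\emph{The case $\lambda=0$ and $f(\xx)=A\xx$.} By Lemma \ref{lem:energy}(c), $\E_\pi r=0$. The divergence of the drift of $X$ is
\begin{equation}\label{eq:div}
\operatorname{tr}\bigl(A(\operatorname{diag}\xx-\xx\xx^\top)\bigr)=\sum_iA_{ii}x_i-\xx^\top A\xx=-r(\xx).
\end{equation}
For each path of $N$, the map $\Phi:X(0)\mapsto X(1)$ is a diffeomorphism. By Liouville's formula, $\log\det D\Phi=-\int_0^1r(\xx)\,dt$, which is bounded. The measure $\pi$ has a density $\Psi$. Let $X$ have law $\pi$ and be independent of $N$, and put
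\[
J=\frac{\Psi(\Phi X)\,\det D\Phi(X)}{\Psi(X)} .
\]
Then $J>0$ almost surely, and $\E J\le1$ by a change of variables. Hence $\xi=\log\Psi(\Phi X)-\log\Psi(X)$ has an integrable positive part. The two terms of $\xi$ have the same law. Truncating both at $\pm\Lambda$ gives a difference with mean zero, whose positive and negative parts increase to those of $\xi$ as $\Lambda\to\infty$. So $\E\xi=0$, and $\E\log J=-\E_\pi r=0$. Since $\log J\le J-1$, with equality only at $1$, we conclude that $J=1$ almost surely.

Choose a ball $Q$ with $\pi(Q)>1/2$. From $J=1$ we get $\pi(\Phi Q)\ge\pi(Q)$ for almost every path of $N$. However, $\|\zz(1)-\zz(0)-N(1)\|\le2$. So with positive probability $N(1)$ is so large that $\Phi Q$ and $Q$ are disjoint. This is again a contradiction.

In both cases, alternative (ii) of Theorem \ref{thm:alternative} holds. The expected fraction of time with $U<R$ thus tends to $0$ for every $R$. Proposition \ref{prop:turns} with $T=t$ now gives $\limsup_t\frac1t\E\int_0^tg\le\epsilon$ for every $\epsilon>0$.
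\end{proof}

\subsection{Bounded boosts}

The same threshold appears with the payoffs of \cite{mai} in a limit where the environment is strong and slow.

\begin{corollary}\label{cor:slow}
In (\ref{eq:original}), replace $\mu$ by $\mu/\nu$, and let $\ww$ follow the second equation of (\ref{eq:dynamics}) with its right side multiplied by $\nu>0$. Start from a fixed interior $\xx(0)$ and from $\ww(0)=\uu$, and call the population $\xx^\nu$. For continuous $\varphi:\Delta_n\to\R$ consider
\[
\bar\varphi=\lim_{t\to\infty}\ \lim_{\nu\to0}\ \E\ \frac1t\int_0^t\varphi(\xx^\nu(s))\,ds .
\]
If $\gamma>\mu\sigma^2/2$, then $\bar\varphi$ is the mean of $\varphi$ under a fixed probability measure on the interior of $\Delta_n$. If $\gamma\le\mu\sigma^2/2$, then $\bar\varphi=1$ for $\varphi(\xx)=\max_ix_i$.
\end{corollary}

\begin{proof}
The variable $\zz=\nu^{-1}\Pi\log\ww$ satisfies the second equation of (\ref{eq:log}), so $\|\zz(t)\|\le2t+\|N(t)\|$. Also
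\[
\frac\mu\nu(w_i-w_j)=\frac\mu n(z_i-z_j)+O(\nu\|\zz\|^2).
\]
By Gronwall's inequality, $\xx^\nu$ converges as $\nu\to0$ to the population of (\ref{eq:dynamics}) with all $\mu_i=\mu$. The convergence is pathwise and uniform on bounded intervals. Now apply Theorem \ref{thm:main}.
\end{proof}

The negative half of the criterion has a counterpart for (\ref{eq:original}) itself, with no noise and no limit.

\begin{theorem}\label{thm:original}
Let $A$ be any matrix with $\gamma<0$, and let $\mu>0$. Then almost every orbit of (\ref{eq:original}) converges to the boundary of $\Delta_n\times\Delta_n$. If in addition $\mu>2n\max_{i,j}|A_{ij}|$, then $\liminf_{t\to\infty}\min_ix_i(t)=0$ along almost every orbit.
\end{theorem}

\begin{proof}
Use the coordinates $X=(\Pi\log\xx,\zz)$, and let $\phi_t$ be the flow. The vector field is bounded, and its divergence is $-r(\xx)$, as in (\ref{eq:div}). Add $\av^\top\zz$ to the log-barrier function of \cite{mai}:
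\[
H=\frac1n\sum_i\log\frac1{x_i}+\frac\mu n\sum_i\log\frac1{w_i}+\av^\top\zz .
\]
The terms in $\mu$ cancel in the derivative, and $H'=r(\xx)-\frac{n-1}n\gamma$. By Liouville's formula, $\phi_t$ multiplies the measure $e^H\,dX$ of every set by $\exp(-\frac{n-1}n\gamma t)$. For compact $Q$, the measures of the sets $\phi_{-k}(Q)$, $k=1,2,\dots$, are therefore summable. By the Borel--Cantelli lemma, almost every orbit is in $Q$ at only finitely many integer times. Since the speed is bounded, almost every orbit eventually leaves each compact set for good.

For the second claim, suppose that $\min_ix_i(t)\ge\delta>0$ for all $t\ge0$. Integrate $(\log x_i/x_j)'$ over an interval of length $L$ and average over $j$. This shows that the mean of $w_i$ over the interval is at least
\[
\frac1n-\frac{2\max|A_{ij}|}\mu-\frac{2\log(1/\delta)}{\mu L},
\]
which is positive for large $L$. Since $|(\log w_i)'|\le1$, each $w_i$ is bounded away from zero. Such an orbit does not converge to the boundary, so these orbits form a null set.
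\end{proof}

\section{Discussion}

Both changes to (\ref{eq:original}) are needed for a criterion that covers all games and all initial states. Adding constants to the rows of $A$ does not change $\gamma$. With bounded boosts, however, a large enough constant drives a species extinct. To see the role of the noise, split four species into two pairs. Let $A_{ij}=1$ when $i\ne j$ lie in the same pair, and $A_{ij}=0$ otherwise, so that $\gamma=1/3$. With $\sigma=0$ and equal $\mu_i$, the states in which partners have equal frequencies and weights form an invariant set. On this set $V'=\|\xx-\uu\|^2$, so by LaSalle's principle $V\to\infty$ along every orbit except the equilibrium. Theorem \ref{thm:main} shows that any sufficiently weak noise, by separating the partners, produces coexistence.

Several questions are not settled here. We have not proved coexistence for bounded boosts at fixed parameters, since Corollary \ref{cor:slow} takes its limits in a set order. Nor do our results on unequal $\mu_i$ decide the question of \cite{mai} about cycling with unequal bounded boosts. For nonlinear fitnesses we have left out the case $\gamma=\bar\mu\sigma^2/2$. Finally, Theorem \ref{thm:main} does not say how rare a species becomes between its blooms. Estimates for the tails of $\pi$ would show how large a finite population must be to benefit from this mechanism.

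\end{document}
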